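\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}

\begin{document}

\title{A Short Proof of the Value Query Lower Bound\\ for Perturbation Stable Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fikioris and Fotakis (SAGT~2020) proved that a deterministic mechanism that uses only value queries, is truthful for submodular bidders, and is optimal on all $\gamma$-stable submodular instances must make exponentially many queries in the worst case. Their proof goes through Dobzinski's structured submenus and a four-case family of hard valuations. We give a short, self-contained proof that needs neither. The hard valuation just marks the bundles whose price is below a threshold, and its submodularity is a single inequality. For at least two bidders, $m$ items and any $\gamma\geq 1$, we obtain a lower bound of $(2^m-1)/(4\gamma^2m)-1$ queries, where the worst case is over all submodular profiles.

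\medskip\noindent{\bf Keywords:} Combinatorial Auctions, Perturbation Stability, Submodular Valuations, Query Complexity
\end{abstract}

\section{Introduction}

A combinatorial auction divides a set $M$ of $m$ items among $n$ bidders. The preferences of bidder $i$ are described by a \emph{valuation}, a non-decreasing function $v_i:2^M\to\mathbb{R}_{\geq0}$ with $v_i(\emptyset)=0$. An allocation of disjoint bundles $(S_1,\ldots,S_n)$ is \emph{optimal} if it maximizes the welfare $\sum_i v_i(S_i)$. We are concerned with \emph{submodular} valuations, those with $v(S)+v(T)\geq v(S\cup T)+v(S\cap T)$ for all bundles $S,T$.

A mechanism learns about the valuations by asking questions. A \emph{value query} asks for one number $v_i(S)$. A \emph{demand query} asks a bidder to name a most profitable bundle at given item prices. Whether an efficient truthful mechanism exists can depend on which kind of question is allowed.

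\subsection{Perturbation Stability and Truthfulness}

Fikioris and Fotakis \cite{FF20} showed that this is so even for auctions whose optimum is robust in the following sense.

\begin{definition}[\cite{FF20}]
Let $\gamma\geq1$. A \emph{$\gamma$-perturbation} of a profile $(v_1,\ldots,v_n)$ chooses one bidder $i$ and one item $j$, and adds $(\gamma-1)v_i(\{j\})$ to $v_i(S)$ for every $S\ni j$. The profile is \emph{$\gamma$-stable} if one allocation is the unique optimum of the profile and of each of its $\gamma$-perturbations.
\end{definition}

They gave a truthful mechanism that is optimal on $2$-stable submodular profiles and uses $nm$ value queries and $n$ demand queries. Their main impossibility result \cite[Theorem~6]{FF20} says that the demand queries cannot be dropped. With value queries alone, a deterministic mechanism that is truthful for submodular bidders and optimal on $\gamma$-stable submodular profiles needs exponentially many queries, however large the constant $\gamma$ is. This is the theorem that we reprove.

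\subsection{Contributions}

We prove the theorem under its original hypotheses, with the explicit bound $(2^m-1)/(4\gamma^2m)-1$ (Theorem~\ref{thm:main}). The proof relies on no outside result.

As in \cite{FF20}, we start by observing that one bidder faces a menu in which every bundle has a price. The simplification is in what follows. The proof in \cite{FF20} extracts a \emph{structured submenu}, whose bundles have a common size and prices within $m^{-5}$ of each other, while their supersets cost at least $m^{-3}$ more. It then hides a bonus of $m^{-4}$ on one of these bundles, inside a valuation defined by four cases. Submodularity of this valuation and optimality of the hidden bundle each take a further case analysis.

We use instead the family of \emph{all} bundles priced at most some threshold. Any downward closed family defines a submodular valuation that is largest exactly outside the family (Lemma~\ref{lem:down}). If we delete one maximal member from our family, only one value changes, and the deleted bundle becomes the cheapest bundle of largest value. The mechanism is thus forced to query all but one of the bundles priced just below the threshold. No common size, bonus or hierarchy of scales is involved.

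\subsection{Previous Work}

Perturbation stability goes back to Bilu and Linial \cite{BL12}. The description of a truthful mechanism by a menu of bundle prices is the classical taxation principle (see, e.g., \cite{Ham79}). Dobzinski \cite{Dob11} used it to show that truthful $m^{1/2-\varepsilon}$-approximation for submodular bidders takes exponentially many value queries. The plan of grouping bundles by price and hiding one of them is his, as are structured submenus and the use of geometrically shrinking gaps in value. Daniely, Schapira and Shahaf \cite[Theorem~F.3]{DSS15} gave another proof of that bound. Dobzinski \cite{Dob16} later bounded menu size by the number of value queries for mechanisms that are truthful for \emph{all} monotone valuations, a stronger requirement than ours.

The construction closest to ours is the family of \emph{bonus valuations} of Dobzinski and Vondr\'ak \cite[Section~2]{DV12}. These have five cases, and they already feature gaps proportional to $2^{-|S|}$ and a monotone predicate that, on large bundles, is a price threshold. They are applied to a structured submenu, with a bonus to single out the hidden bundles. Our valuations are essentially what is left of theirs when the size parameter and the bonus are removed. Our contribution is the observation that deleting a maximal set does the work of the bonus, so that the structured submenu and the case analyses are unnecessary. Proposition~\ref{prop:menu} is a rescaled form of the first step of the proof in \cite{FF20}.

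\section{Notation and Preliminaries}

Mechanisms are deterministic, and a bidder's utility is the value of his bundle minus his payment. A mechanism is \emph{dominant-strategy incentive compatible} (DSIC) for submodular valuations if each bidder with such a valuation maximizes his utility by answering truthfully, whatever the others answer. A valuation is \emph{additive} if $v(S)=\sum_{j\in S}v(\{j\})$ for all $S$. Additive valuations are submodular. A family $\mD\subseteq2^M$ is \emph{downward closed} if it contains $\emptyset$ and all subsets of its members.

\medskip\noindent{\bf Valuations from Downward Closed Families.}
All our hard valuations are multiples of the following functions.

\begin{lemma}\label{lem:down}
If $\mD\subseteq2^M$ is downward closed, then
\[
f_{\mD}(S)=\begin{cases}1-2^{-|S|}&\text{if }S\in\mD,\\ 1&\text{if }S\notin\mD\end{cases}
\]
is a submodular valuation.
\end{lemma}

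\begin{proof}
Let $d=1-f_{\mD}\geq0$. Whenever $S\subsetneq T$, we have $d(T)\leq d(S)/2$, because either $d(T)=0$ or both sets lie in $\mD$. So $f_{\mD}$ is non-decreasing, and $f_{\mD}(\emptyset)=0$. The submodular inequality is trivial for nested sets. If $S$ and $T$ are not nested, both strictly contain $S\cap T$, so
\[
d(S)+d(T)\leq d(S\cap T)\leq d(S\cap T)+d(S\cup T).\qedhere
\]
\end{proof}

\section{The Lower Bound for Stable Combinatorial Auctions}

\begin{theorem}\label{thm:main}
Let $\gamma\geq1$, $n\geq2$ and $m\geq1$. Let $\mA$ be a deterministic mechanism for $n$ bidders and $m$ items that uses only value queries, is DSIC for submodular valuations, and outputs the optimal allocation on every $\gamma$-stable submodular profile. Then, on some submodular profile, $\mA$ makes at least
\[
\frac{2^m-1}{4\gamma^2m}-1
\]
value queries.
\end{theorem}

\begin{proof}
Let $c=\lfloor\gamma\rfloor+1$, so that $\gamma<c\leq2\gamma$. Throughout, bidder~1 answers according to $v_1(S)=c|S|$, and bidders $3,\ldots,n$, if any, according to the zero valuation. When bidder~2 answers according to a submodular valuation $v$, let $x(v)$ be his bundle and $\pi(v)$ his payment. Since $\mA$ is DSIC,
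\begin{equation}\label{eq:ic}
v(x(v))-\pi(v)\geq v(x(w))-\pi(w)\qquad\text{for all submodular valuations }v,w.
\end{equation}
We first describe the menu offered to bidder~2.

\begin{proposition}\label{prop:menu}
There are prices $p:2^M\to\mathbb{R}$, with $p(\emptyset)=0$, such that
\begin{enumerate}
\item[(a)] for every submodular valuation $v$, the bundle $x(v)$ maximizes $v(S)-p(S)$ over all $S\subseteq M$;
\item[(b)] $1\leq p(S\cup\{j\})-p(S)\leq c^2$ for every bundle $S$ and item $j\notin S$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:menu}]
For $S\subseteq M$, let $a_S$ be the additive valuation with value $c^2$ for each item in $S$ and $1$ for each other item. If bidder~2 has valuation $a_S$, the highest value for each item is at least $c$ times any other value for it. A $\gamma$-perturbation multiplies one item value by $\gamma<c$, so each item keeps its unique highest bidder. The profile is therefore $\gamma$-stable, and $x(a_S)=S$.

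Set $p(S)=\pi(a_S)-\pi(a_\emptyset)$. By \eqref{eq:ic}, applied in both directions, two valuations that receive the same bundle pay the same amount. Hence $\pi(v)=p(x(v))+\pi(a_\emptyset)$ for every $v$, and \eqref{eq:ic} with $w=a_S$ gives (a). By (a), the valuation $a_S$ weakly prefers $S$ to $S\cup\{j\}$ at prices $p$, and $a_{S\cup\{j\}}$ weakly prefers $S\cup\{j\}$ to $S$. These are the two inequalities in (b).
\end{proof}

By (b), all $2^m-1$ nonempty bundles have prices in $[1,c^2m]$. So there is an integer $\tau\in\{1,\ldots,c^2m\}$ for which
\[
\mF=\{S:\tau-1<p(S)\leq\tau\}\qquad\text{satisfies}\qquad|\mF|\geq\frac{2^m-1}{c^2m}.
\]
Let $\mD=\{S:p(S)\leq\tau\}$, which is downward closed by (b). Each $O\in\mF$ is nonempty, and it is a maximal member of $\mD$, since adding an item raises its price by at least $1$. Hence $\mD\setminus\{O\}$ is downward closed too. With $L=2^m(\tau+1)$, Lemma~\ref{lem:down} shows that
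\[
v^*=L\,f_{\mD}\qquad\text{and}\qquad v^O=L\,f_{\mD\setminus\{O\}}\quad(O\in\mF)
\]
are submodular valuations. Note that $v^O$ differs from $v^*$ only on the bundle $O$.

\begin{proposition}\label{prop:demand}
For every $O\in\mF$, we have $x(v^O)=O$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:demand}]
We have $v^O(O)-p(O)\geq L-\tau$, and every other bundle does strictly worse. A bundle outside $\mD$ has value $L$ and price above $\tau$. A bundle in $\mD\setminus\{O\}$ has value at most $L-2^{-m}L=L-\tau-1$ and a non-negative price. Now apply (a).
\end{proof}

Run $\mA$ with bidder~2 answering according to $v^*$. If it never asks him for the value of some $O\in\mF$, then its run on $v^O$ is identical, so $x(v^*)=x(v^O)=O$. This can hold for at most one $O$. Thus $\mA$ makes at least $|\mF|-1$ queries, and the theorem follows from $c\leq2\gamma$.
\end{proof}

Incentives enter the proof only through \eqref{eq:ic}. As in \cite{FF20}, it is therefore enough that truthful answers be dominant when the \emph{true} profile is $\gamma$-stable and submodular, with no restriction on what the bidders report. Indeed, every submodular valuation $v$ of bidder~2 occurs in such a profile. Let bidder~1 be additive with a value $K>\gamma v(M)$ for each item, and let bidders $3,\ldots,n$ have value zero. With or without a perturbation, taking any items from bidder~1 loses at least $K$ and gains at most $\gamma v(M)$, so this profile is $\gamma$-stable. Dominance at this profile, against the fixed answers used in the proof, gives \eqref{eq:ic}.

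Finally, the bound remains exponential when $\gamma$ grows with $m$, as long as $\gamma\leq2^{(1/2-\varepsilon)m}$ for a constant $\varepsilon>0$. For constant $n$ and $\gamma$ it is tight up to a factor $O(m)$, since the VCG mechanism can be run after querying all $n2^m$ values.

\begin{thebibliography}{9}

\bibitem{BL12}
Y.~Bilu and N.~Linial.
Are stable instances easy?
\emph{Combinatorics, Probability and Computing}, 21(5):643--660, 2012.

\bibitem{DSS15}
A.~Daniely, M.~Schapira, and G.~Shahaf.
Inapproximability of truthful mechanisms via generalizations of the VC dimension.
In \emph{STOC}, 2015. arXiv:1412.6265.

\bibitem{Dob11}
S.~Dobzinski.
An impossibility result for truthful combinatorial auctions with submodular valuations.
In \emph{STOC}, 2011. arXiv:1011.1830.

\bibitem{Dob16}
S.~Dobzinski.
Computational efficiency requires simple taxation.
In \emph{FOCS}, 2016. arXiv:1604.01971.

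\bibitem{DV12}
S.~Dobzinski and J.~Vondr\'ak.
The computational complexity of truthfulness in combinatorial auctions.
In \emph{EC}, 2012. arXiv:1202.2789.

\bibitem{FF20}
G.~Fikioris and D.~Fotakis.
Mechanism design for perturbation stable combinatorial auctions.
In \emph{SAGT}, 2020. Theorem numbers refer to arXiv:2006.09889.

\bibitem{Ham79}
P.~J.~Hammond.
Straightforward individual incentive compatibility in large economies.
\emph{Review of Economic Studies}, 46(2):263--282, 1979.

\end{thebibliography}

\end{document}
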